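\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amssymb}
\smartqed
\numberwithin{equation}{section}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\OP}{OP}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bo}{\overline{\mathbb{B}}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Size and Computation of Solutions of Nonconvex Polynomial
Optimization Problems over Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove an effective Eaves type theorem for arbitrary
polynomials. If a polynomial with integer coefficients is bounded from below on
a rational polyhedron, then every recession direction along which it is not
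constant is a direction of ascent at a feasible point of singly exponential
norm. This holds although the infimum may be doubly exponential. We deduce that
a solution of singly exponential norm exists whenever the sublevel sets are
star-shaped about a common point (the Minty condition), and that all such
problems can be solved globally in randomized polynomial time. For polynomials
that are quasiconvex on the constraint set, the algorithm is deterministic and
also decides the nonemptiness and boundedness of the solution set. This extends
the theorem of Slot, Steurer, and Wiedmer, which requires convexity on the whole
space. Examples show the role of each assumption.
\end{abstract}

\section{Introduction}

Existence theorems for polynomial optimization problems over unbounded sets go
back to Frank and Wolfe \cite{FW56} and Eaves \cite{Ea71}. They were extended to
convex polynomials by Belousov and Klatte \cite{BK02}, and recently by Lee, Li,
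and Pham \cite{LLP26}. Hieu \cite{Hi18,Hi20} gave criteria in terms of the
\textit{kernel}, the solution set of the asymptotic problem. His Eaves type
theorem \cite[Theorem 4.2]{Hi20} concerns a pseudoconvex, weakly homogeneous
function $f$ on a convex set $K$ with non-trivial kernel. It says that the
solution set is nonempty and bounded exactly when each nonzero $v$ in the kernel
satisfies $\ip{\nabla f(x)}{v}>0$ for some $x\in K$. The proof passes to a
limit, so it locates neither the points $x$ nor the solutions.

An algorithm needs this information: to run in polynomial time, the ellipsoid
method must start from a ball of singly exponential radius that contains a
solution. Over polyhedra, such a ball exists for solvable quadratic programs
\cite{Va90}. For quartic programs it need not exist, and even the existence of a
solution is NP-hard to decide \cite{AZ20}. Slot, Steurer, and Wiedmer
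\cite{SSW25} proved that it exists for polynomials which are \textit{convex on
all of $\R^n$}. They obtained the first polynomial-time algorithm for convex
polynomial programming, answering a question of Nesterov. Their proof rests on
the positive semidefiniteness of the Hessian, and so does not reach the
pseudoconvex problems of \cite{Hi20}. For systems of globally quasiconvex
polynomials, the bounds of \cite{BHKMS93} have bit length exponential in $n$.
There are also polynomial-time methods for star-convex functions \cite{LV16} and
quasar-convex functions \cite{AFSZ25}, and for finding stationary points under
the Minty condition \cite{AFSZ25}. All of these take a bounding radius as input.

In the present paper, we show that the gradient condition in the Eaves type
theorem has an effective form which \textit{needs no convexity}. Let $f$ be any
integer polynomial of degree $d$ that is bounded from below on a rational
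polyhedron $K\subset\R^n$, and let $\tau$ bound the bit length of the
coefficients. Theorem \ref{thm:eaves} provides a radius
$R=2^{\mathrm{poly}(n,d,\tau)}$ such that
$$
\max_{x\in K,\ \|x\|\le R}\ip{\nabla f(x)}{v}\ \ge\ \frac{\dist(v,\Nc)}{R}
\qquad\text{for all } v\in K^\infty .
$$
Here $K^\infty$ is the recession cone, and $\Nc$ is the cone of recession
directions along which $f$ is constant. The difficulty is that $\inf_K f$ may be
doubly exponential, so boundedness from below can only be used qualitatively. We
pass repeatedly to an asymptotic problem. At each step, a transference theorem
from the geometry of numbers replaces the kernel by a hyperplane with a short
integer equation.

Two consequences follow. The first is a singly exponential solution bound for
every polynomial satisfying the Minty condition (Theorem \ref{thm:minty}). This
class contains the star-convex and quasar-convex polynomials, as well as those
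which are bounded from below and convex, pseudoconvex, or quasiconvex on $K$
only. The second is that the whole class can be minimized globally in polynomial
time (Theorem \ref{thm:alg}). The algorithm is randomized in general. It is
deterministic if the degree is fixed or $f$ is quasiconvex on $K$. In the
quasiconvex case, the nonemptiness and boundedness of the solution set are
decidable in polynomial time as well (Theorem \ref{thm:decide}). The degree is
counted in unary, and $f$ may be given by an evaluation oracle.

The paper is arranged in the following way. Section \ref{sec:pre} collects
notation and elementary estimates. Section \ref{sec:asym} constructs a chain of
asymptotic problems, which is used in Section \ref{sec:eaves} to prove the Eaves
type theorem. Solution sets are bounded in Section \ref{sec:sol}, and Section
\ref{sec:alg} contains the algorithms.

\section{Preliminaries}\label{sec:pre}

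Let $K=\{x\in\R^n:Ax\ge b\}$ be nonempty, where $A\in\Z^{m\times n}$ and
$b\in\Z^m$. Let $f\in\Z[x_1,\dots,x_n]$ have degree at most $d$, where $d\ge1$.
The entries of $A,b$ and the coefficients of $f$ are at most $2^\tau$ in
absolute value, and we put $\ell:=n+d+\tau$. Rational data are brought to this
form by clearing denominators. We write $\OP(K,f)$ for the problem of minimizing
$f$ on $K$, and $\Sol(K,f)$ for its solution set. The recession cone is
$K^\infty=\{v:Av\ge0\}$, the dual of a cone $C$ is $C^*$, and
$K_R:=K\cap\Bo(0,R)$, where $\Bo(0,R)$ is the closed Euclidean ball.

For a polynomial $p$, let $\|p\|$ be the largest absolute value of its
coefficients. Let $D_vp$ be the polynomial $x\mapsto\ip{\nabla p(x)}{v}$, which
depends linearly on $v$.

\begin{definition}
The \textit{constancy cone} and the set of \textit{Minty solutions} of
$\OP(K,f)$ are
\begin{align*}
\Nc(K,f)&:=\{v\in K^\infty:\ \ip{\nabla f(x)}{v}=0,\ \forall x\in K\},\\
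\Mc(K,f)&:=\{z\in K:\ \ip{\nabla f(x)}{x-z}\ge0,\ \forall x\in K\}.
\end{align*}
The problem satisfies the \textit{Minty condition} if $\Mc(K,f)\ne\emptyset$.
\end{definition}

\begin{remark}\label{rmk:minty}
Differentiating $t\mapsto f(z+t(x-z))$ shows that $z\in\Mc(K,f)$ if and only if
$f$ is nondecreasing on every segment of $K$ issuing from $z$ (see
\cite{CGR04}). Equivalently, all nonempty sublevel sets are star-shaped about
$z$. In particular, $\Mc(K,f)\subset\Sol(K,f)$.

A function is \textit{quasar-convex} if
$f(x)-f(z)\le\lambda\ip{\nabla f(x)}{x-z}$ on $K$ for some solution $z$ and some
$\lambda\ge1$, and \textit{star-convex} if $\lambda=1$ can be taken. Such
functions satisfy the Minty condition. The function $f$ is \textit{quasiconvex
on $K$} if its sublevel sets in $K$ are convex, as is the case for convex and
pseudoconvex functions. Then, for $x,z\in K$,
\begin{equation}\label{qc}
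f(z)\le f(x)\ \Longrightarrow\ \ip{\nabla f(x)}{z-x}\le0,
\end{equation}
and hence $\Mc(K,f)=\Sol(K,f)$.
\end{remark}

\begin{example}\label{ex:class}
Let $z\in K$, and let $\psi$ be any polynomial that is non-negative on $K$ and
vanishes at $z$. The polynomial
$f(x):=\int_0^1\psi(z+t(x-z))\,t^{-1}dt$ satisfies
$\ip{\nabla f(x)}{x-z}=\psi(x)$, so $z$ is a Minty solution. Thus the Minty
class is as rich as the class of non-negative polynomials with a zero. For
instance,
$$f=3x_1^4-8x_1^3+6x_1^2+x_1^2x_2^2$$
has $\ip{\nabla f(x)}{x}=12x_1^2(x_1-1)^2+4x_1^2x_2^2$, so $0\in\Mc(\R^2,f)$.
This polynomial is not quasiconvex. It is not quasar-convex either, because
$(1,0)$ is a stationary point and is not a solution.
\end{example}

We call a number \textit{moderate} if its absolute value is at most
$2^{\pi(\ell)}$, where $\pi$ is a polynomial with absolute coefficients that can
be read off from the proofs. A vector, matrix, or polynomial is moderate if its
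entries or coefficients are. The letters $c,c_1,c_2$ denote moderate numbers,
not less than $1$, that depend on $\ell$ only. The value of $c$ may change from
one occurrence to the next. Note that $c^n$ and $c^d$ are moderate.

\begin{remark}\label{rmk:tools}
We use three classical estimates.
\begin{description}
\item[\rm(a)] Let $p$ be a real polynomial of degree at most $d$ in $k\le2n$
variables. Then $|p(x)|+\|\nabla p(x)\|\le c\|p\|(1+\|x\|)^d$. If
$\Omega\subset[-1,1]^k$ contains an axis-parallel cube of side $1/(2n)$, then
Lagrange interpolation in each variable gives $\|p\|\le c\sup_\Omega|p|$.
\item[\rm(b)] (Markov's inequality \cite[Section 5.1]{BE95}.) A univariate
polynomial $q$ of degree at most $d$ satisfies
$|q'(0)|\le 2d^2T^{-1}\max_{[0,T]}|q|$ for all $T>0$.
\item[\rm(c)] (Hoffman's bound and Cramer's rule \cite[Chapters 8 and 10]{Sc86}.)
Let $M$ be a moderate integer matrix with at most $2n$ columns and any number of
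rows. Let $\beta$ be a real vector such that $P:=\{y:My\ge\beta\}$ is nonempty.
Then $\dist(y,P)\le c\|(\beta-My)_+\|_\infty$ for all $y$. Moreover,
$P=(P\cap\Bo(0,c\|\beta\|_\infty))+P^\infty$, and $P^\infty$ is generated by
moderate integer vectors.
\end{description}
If $p$ is a moderate integer polynomial, the identity $D_yp=D_vp$ is a linear
system in $y$ with one equation for each monomial. Its matrix is moderate and
integer, and its right-hand side is bounded by $\|D_vp\|$. Hence (c) applies to
such systems.
\end{remark}

\begin{remark}\label{rmk:red}
Let $k:=\dim K\ge1$. There are affinely independent rational points
$x^0,\dots,x^k\in K$ of bit length polynomial in $\ell$, and they can be found
in time polynomial in $\ell$ and $m$ \cite[Chapters 10 and 14]{Sc86}. With
$\bar x$ their barycenter, the substitution
$$x=\bar x+\frac{1}{k(k+1)}\sum_{i=1}^k s_i(x^i-x^0)$$
parametrizes the affine hull of $K$ and maps $[-1,1]^k$ into $K$. After clearing
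denominators, we get a problem of the same form, with $\ell$ replaced by a
polynomial in $\ell$. Distances and values of $f$ are rescaled by moderate
factors, while recession cones, constancy cones, Minty solutions, and
quasiconvexity are preserved. So it suffices to prove our theorems for the new
problem. The case $k=0$ is trivial.
\end{remark}

Accordingly, in all proofs below, \textit{$K$ contains the cube $[-1,1]^n$}.
Then $\Nc:=\Nc(K,f)$ equals $\{v\in K^\infty:D_vf\equiv0\}$.

\begin{lemma}\label{lm:dec}
\begin{description}
\item[\rm(a)] For each $v\in K^\infty$, one has
$c^{-1}\|D_vf\|\le\dist(v,\Nc)\le c\|D_vf\|$. Moreover, there is
$v'\in K^\infty$ with $D_{v'}f=D_vf$ and $\|v'\|\le c\|D_vf\|$.
\item[\rm(b)] Each $z\in K$ can be written as $z=y+u$ with $y\in K$, $u\in\Nc$,
and $\|y\|\le c(1+\|D_zf\|)$.
\end{description}
\end{lemma}

\begin{proof}
The first inequality holds because $D_vf=D_{v-u}f$ for $u\in\Nc$. For the other
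assertions, apply Remark \ref{rmk:tools}(c) to $\Nc$, to
$\{y\in K^\infty:D_yf=D_vf\}$, and to $\{y\in K:D_yf=D_zf\}$. The recession cone
of the last polyhedron is $\Nc$. \qed
\end{proof}

The next lemma is the special case of Theorem \ref{thm:eaves} in which the lower
bound is zero. It will be applied to auxiliary polynomials.

\begin{lemma}\label{lm:nonneg}
Let $P\subset\R^k$, $k\le2n$, be a polyhedron that contains $[0,1]^k$ and is
given by moderate integer data. Let $p$ be a moderate integer polynomial of
degree at most $d$ that is non-negative on $P$. Then there is a moderate
$\rho\ge1$, depending only on $\ell$ and the bounds on the data, such that
$$\|D_vp\|\le\rho\max_{x\in P,\ \|x\|\le\rho}D_vp(x)
\qquad\text{for all } v\in P^\infty.$$
\end{lemma}

\begin{proof}
We may assume that $\|D_vp\|=1$. By Remark \ref{rmk:tools}(c), we may replace
$v$ by a vector of $P^\infty$ with the same $D_vp$ and with $\|v\|\le c_1$. By
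Remark \ref{rmk:tools}(a), after enlarging $c_1$, there is $a\in[0,1]^k$ with
$|D_vp(a)|\ge1/c_1$ and $p(a)\le c_1$. Put $q(t):=p(a+tv)$ and
$T:=2d^2c_1(c_1+1)$. Since $q\ge0$ on $[0,T]$, Markov's inequality gives
$$\max_{[0,T]}q\ge c_1+1\ge q(0)+1.$$
Hence $D_vp(a+tv)=q'(t)\ge1/T$ for some $t\in[0,T]$. The point $a+tv$ lies in
$P$ and is moderate. \qed
\end{proof}

\section{Properties of the Asymptotic Forms}\label{sec:asym}

This section constructs a decreasing chain of rational cones that leads from
$K^\infty$ into $\Nc$. Consider the expansion
$$f(x+tw)=\sum_{k=0}^d t^kF_k(x,w).$$
Each $F_k$ is a moderate integer polynomial of total degree at most $d$,
homogeneous of degree $k$ in $w$. Since
$\nabla_w[f(x+tw)]=t\nabla_x[f(x+tw)]$, one has
\begin{equation}\label{shift}
\nabla_wF_k(x,w)=\nabla_xF_{k-1}(x,w),\qquad 1\le k\le d.
\end{equation}
For a cone $C$, the last $F_j(x,\cdot)$ that does not vanish on $C$ is an
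asymptotically homogeneous function of $f(x+\cdot)$ relative to $C$, in the sense
of \cite{Hi20}.

The following lemma says that the directions along which an integer form is
invariant lie in a hyperplane with a short equation. The bound does not depend
on the subspace to which the form is restricted.

\begin{lemma}\label{lm:lattice}
Let $V\subset\R^n$ be a rational subspace. Let $h$ be an integer form of degree
$j$, $1\le j\le d$, that does not vanish identically on $V$ and satisfies
$|h(w)|\le\beta\|w\|^j$, where $\beta\ge1$. Put
$$V_h:=\{u\in V:\ D_uh=0\text{ on }V\}.$$
Then there is a nonzero $\xi\in V$, orthogonal to $V_h$, such that
$\|\xi\|\le dn^2\beta$ and $\ip{\xi}{w}\in\Z$ for all $w\in V\cap\Z^n$.
\end{lemma}

\begin{proof}
The subspace $V_h$ is rational, and $h(w+u)=h(w)$ for $w\in V$, $u\in V_h$.
Hence $h$ does not vanish identically on $U:=V\cap V_h^\perp$, and
$k:=\dim U\ge1$. The orthogonal projection $\Gamma$ of $V\cap\Z^n$ onto $U$ is a
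lattice of rank $k$, and $h$ takes integer values on $\Gamma$.

Let $\xi\in U$ be a shortest nonzero vector of the dual lattice $\Gamma^*$. It
is orthogonal to $V_h$ and has integer inner products with $V\cap\Z^n$.
Banaszczyk's transference theorem \cite{Ba93} states that the successive minima
satisfy $\lambda_k(\Gamma)\lambda_1(\Gamma^*)\le k$. So $\Gamma$ contains
linearly independent vectors $g^1,\dots,g^k$ of norm at most $k/\|\xi\|$. A
nonzero polynomial of degree $j$ cannot vanish on $\{0,\dots,j\}^k$. Therefore
$h(\sum_i s_ig^i)\ne0$ for some $s$ in this grid. This value is an integer,
whence
$$1\le\beta\,(jk^2/\|\xi\|)^j.$$
It follows that $\|\xi\|\le jk^2\beta^{1/j}\le dn^2\beta$. \qed
\end{proof}

\begin{proposition}\label{prop:chain}
Assume that $f$ is bounded from below on $K$. There are cones
$$K^\infty=C_0\supset C_1\supset\dots\supset C_\nu,\qquad \nu\le n,$$
with linear spans $V_i$, that have the following properties.
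\begin{description}
\item[\rm(a)] $C_i=K^\infty\cap V_i$, and $V_i$ is defined by integer equations
whose coefficients have a moderate bound independent of $i$.
\item[\rm(b)] $C_\nu\subset\Nc$.
\item[\rm(c)] For each $i<\nu$, there are $j\in\{1,\dots,d\}$ and
$a\in\{0,\frac1d,\dots,1\}^n$ such that:
\begin{itemize}
\item $F_k=0$ on $\R^n\times V_i$ for $k>j$, and $F_j\ge0$ on $K\times C_i$;
\item if $u\in C_i$ and $\ip{\nabla_wF_j(a,w)}{u}=0$ for all $w\in V_i$, then
$u\in C_{i+1}$.
\end{itemize}
\end{description}
\end{proposition}

\begin{proof}
For $a\in\{0,\frac1d,\dots,1\}^n$ and $1\le j\le d$, the forms $d^dF_j(a,\cdot)$
have integer coefficients. They all satisfy the bound in Lemma \ref{lm:lattice}
with one moderate $\beta$. Fix a moderate $\gamma\ge dn^2\beta$ that also bounds
the norms of the rows of $A$. We maintain a list of linearly independent integer
vectors $\eta^1,\dots,\eta^e$ such that
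\begin{equation}\label{eta}
\|\eta^k\|\le2^k\gamma,\qquad k=1,\dots,e.
\end{equation}
The list is empty at first.

Suppose that $C_i=K^\infty\cap\{\eta^1,\dots,\eta^e\}^\perp$ has been
constructed. The span of a polyhedral cone is defined by its implicit
equalities. So we may append to the list some rows of $A$ that vanish on $C_i$
and obtain $V_i=\{\eta^1,\dots,\eta^e\}^\perp$. This preserves \eqref{eta}, and
it gives (a) because $e\le n$.

If $F_1,\dots,F_d$ all vanish on $\R^n\times V_i$, then $D_wf=F_1(\cdot,w)\equiv0$
for $w\in C_i$. We set $\nu:=i$, and (b) holds.

Otherwise, let $j\ge1$ be the largest index such that $F_j$ does not vanish
identically on $\R^n\times V_i$. For $x\in K$ and $w\in C_i$, the polynomial
$\sum_{k\le j}t^kF_k(x,w)=f(x+tw)$ is bounded from below for $t\ge0$. Hence
$F_j(x,w)\ge0$. As $F_j$ has degree at most $d$ in $x$, there is a grid point
$a$ such that $h:=d^dF_j(a,\cdot)$ does not vanish identically on $V_i$. Let
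$\xi$ be given by Lemma \ref{lm:lattice} for $h$ and $V_i$.

The group $V_i\cap\Z^n$ is a direct summand of $\Z^n$. So there is
$\eta\in\Z^n$ with $\ip{\eta}{w}=\ip{\xi}{w}$ on $V_i$, that is,
$\eta=\xi+\sum_{k\le e}\theta_k\eta^k$ with real $\theta_k$. Subtracting integer
multiples of the $\eta^k$, we may assume that $0\le\theta_k<1$. Then
$$\|\eta\|\le\gamma+\sum_{k=1}^e2^k\gamma\le2^{e+1}\gamma .$$
Since $0\ne\xi\in V_i$, the vector $\eta$ is independent of the list. We append
it and put $C_{i+1}:=C_i\cap\eta^\perp$. The last assertion in (c) holds because
$\xi$ is orthogonal to $(V_i)_h$. The dimension drops at each step, so
$\nu\le n$. \qed
\end{proof}

\begin{remark}
It would be more natural to take $C_{i+1}=C_i\cap(V_i)_h$, but this can double
the bit length of the equations in one step. On $V=\{x\in\R^4:x_2=\lambda x_1\}$,
the form $h=(x_1^2x_4-x_2^2x_3)^2$ equals $x_1^4(x_4-\lambda^2x_3)^2$, and $V_h$
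involves the equation $x_4=\lambda^2x_3$. Lemma \ref{lm:lattice} allows us to
impose only a short equation, such as $x_1=0$.
\end{remark}

\section{An Effective Eaves Type Theorem}\label{sec:eaves}

Suppose that $f$ is bounded from below on $K$, $v\in K^\infty$, and $D_vf\le0$
on $K$. Then each polynomial $t\mapsto f(x+tv)$, $x\in K$, is nonincreasing and
bounded for $t\ge0$, hence constant. Thus every $v\in K^\infty\setminus\Nc$ is a
direction of ascent somewhere in $K$. Our main theorem shows that this already
happens within a moderate radius, and with a moderate margin.

\begin{theorem}\label{thm:eaves}
Assume that $f$ is bounded from below on $K$. There is
$R=2^{\mathrm{poly}(n,d,\tau)}$ such that, for each $v\in K^\infty$, there
exists $x\in K$ with
$$\|x\|\le R\qquad\text{and}\qquad
\ip{\nabla f(x)}{v}\ge R^{-1}\dist(v,\Nc(K,f)).$$
The radius does not depend on $\inf_Kf$, on the number of constraints, or on the
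number of monomials of $f$.
\end{theorem}

\begin{proof}
If $v\in\Nc$, take $x=0$. Otherwise, by Lemma \ref{lm:dec}(a) and homogeneity,
we may assume that $\|D_vf\|=1$ and $\|v\|\le c$. It suffices to find a moderate
$x\in K$ with $D_vf(x)\ge1/c$.

Take the chain of Proposition \ref{prop:chain}. For $i<\nu$, property (a) and
Remark \ref{rmk:tools}(c) provide a moderate integer matrix $W=W_i$ whose
columns lie in $C_i$ and form a basis of $V_i$. With $j$ and $a$ as in property
(c), put
$$\widetilde C:=\{s:AWs\ge0\},\qquad G_k(x,s):=F_k(x,Ws),\qquad
h(s):=d^dG_j(a,s).$$
Then $W\widetilde C=C_i$, and $\widetilde C$ contains the non-negative orthant.
Lemma \ref{lm:nonneg} applies to $G_j$ on $K\times\widetilde C$ and to $h$ on
$\widetilde C$. The bounds on these data do not depend on $i$. So one moderate
$\rho$ serves in all these applications, and we may assume that $\rho\ge n$ and
$\rho\ge\|W_i\|$ (operator norm) for all $i$.

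Let $T\ge1$ be a parameter, to be chosen at the end. Put
$$\sigma:=\max\Big\{0,\ \max_{x\in K,\ \|x\|\le\rho+\rho^2T^2}D_vf(x)\Big\},
\qquad \delta_i:=\dist(v,C_i).$$
We claim that
\begin{equation}\label{rec}
\delta_{i+1}\le c_1\big(\delta_i+T\sigma+T^{-1}\big),\qquad 0\le i<\nu,
\end{equation}
where $c_1$ is moderate and depends neither on $i$ nor on $T$. The constants in
the next three steps are also independent of $i$ and $T$.

Fix $i<\nu$. Let $x\in K$ and $s\in\widetilde C$ have norms at most $\rho$, and
let $1\le t\le T^2$. The point $x+tWs$ lies in $K$ and has norm at most
$\rho+\rho^2T^2$. Since $G_k\equiv0$ for $k>j$, we have
\begin{equation}\label{exp}
\sum_{k=0}^jt^k\ip{\nabla_xG_k(x,s)}{v}=D_vf(x+tWs)\le\sigma .
\end{equation}
Each inner product on the left is at most $c$ in absolute value.

\textit{Step 1: the leading coefficient.} Take $t=T^2$ in \eqref{exp} and divide
by $t^j$. This gives
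$$\ip{\nabla_xG_j(x,s)}{v}\le\sigma+cT^{-2}.$$
The polynomial $G_j$ is non-negative on $K\times\widetilde C$, and $(v,0)$ is a
recession direction of this polyhedron. Lemma \ref{lm:nonneg} therefore yields
$\|D_{(v,0)}G_j\|\le\rho(\sigma+cT^{-2})$. So the estimate is two-sided:
\begin{equation}\label{two}
|\ip{\nabla_xG_j(x,s)}{v}|\le c(\sigma+T^{-2})
\qquad\text{for }\|x\|,\|s\|\le\rho .
\end{equation}

\textit{Step 2: the next coefficient.} Take $t=T$ and $x=a$ in \eqref{exp}, and
divide by $T^{j-1}$. The term with $k=j$ is controlled by \eqref{two}, and the
terms with $k\le j-2$ contribute at most $c/T$. Hence
$$\ip{\nabla_xG_{j-1}(a,s)}{v}\le\sigma+cT(\sigma+T^{-2})+cT^{-1}.$$
By \eqref{shift}, this implies that
\begin{equation}\label{next}
\ip{\nabla_wF_j(a,Ws)}{v}\le c(T\sigma+T^{-1})
\qquad\text{for } s\in\widetilde C,\ \|s\|\le\rho .
\end{equation}

\textit{Step 3: passing to the next cone.} Let $Ws'$, with $s'\in\widetilde C$,
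be the point of $C_i$ nearest to $v$. Replacing $v$ by $Ws'$ changes the
left-hand side of \eqref{next} by at most $c\delta_i$. Thus
$$D_{s'}h(s)\le c(\delta_i+T\sigma+T^{-1})
\qquad\text{for } s\in\widetilde C,\ \|s\|\le\rho .$$
As $h\ge0$ on $\widetilde C$, Lemma \ref{lm:nonneg} gives
$\|D_{s'}h\|\le c(\delta_i+T\sigma+T^{-1})$. By Hoffman's bound, there is
$s''\in\widetilde C$ with $D_{s''}h\equiv0$ and $\|s'-s''\|\le c\|D_{s'}h\|$. By
Proposition \ref{prop:chain}(c), $Ws''\in C_{i+1}$. Hence
$\delta_{i+1}\le\delta_i+\rho\|s'-s''\|$, and \eqref{rec} is proved.

Since $\delta_0=0$, iterating \eqref{rec} gives
$\delta_\nu\le nc_1^n(T\sigma+T^{-1})$. Because $C_\nu\subset\Nc$, Lemma
\ref{lm:dec}(a) now yields
$$1=\|D_vf\|\le c\,\delta_\nu\le c_2(T\sigma+T^{-1}),$$
where $c_2$ is moderate and independent of $T$. Choose $T:=2c_2$. Then
$\sigma\ge1/(4c_2^2)$, and the radius $\rho+\rho^2T^2$ is moderate. \qed
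\end{proof}

The next example shows that the theorem cannot be obtained by adding a constant
to $f$ and applying Lemma \ref{lm:nonneg}.

\begin{example}\label{ex:double}
On $K=\R^n\times\R$, consider $f(y,t):=t^2q(y)-2t$, where
$$q(y):=(2y_1-1)^2+\sum_{i=1}^{n-1}(y_{i+1}-y_i^2)^2+y_n^2 .$$
The polynomial $q$ is positive and coercive. The point $y_i=2^{-2^{i-1}}$ shows
that $\mu:=\min q\le2^{-2^n}$. Hence $\min f=-1/\mu\le-2^{2^n}$, and every
solution has $t=1/\mu\ge2^{2^n}$. Nevertheless, Theorem \ref{thm:eaves} applies
with $R=2^{\mathrm{poly}(n)}$.
\end{example}

We give two consequences. The first concerns the restricted gap function of
Nesterov \cite{Ne07},
$$g_R(z):=\max_{x\in K_R}\ip{\nabla f(x)}{z-x}.$$

\begin{corollary}\label{cor:gap}
Assume that $f$ is bounded from below on $K$. For a suitable moderate $R$, each
$z\in K$ can be written as $z=y+u$ with $y\in K$, $u\in\Nc(K,f)$, and
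$$\|y\|\le c\,(1+\max\{g_R(z),0\}).$$
\end{corollary}

\begin{proof}
By Remark \ref{rmk:tools}(c), $z=z^0+v$ with $z^0\in K$ moderate and
$v\in K^\infty$. Let $R$ and $x$ be given by Theorem \ref{thm:eaves}. Then
$$\dist(v,\Nc)\le R\ip{\nabla f(x)}{z-x}+R\ip{\nabla f(x)}{x-z^0}
\le Rg_R(z)+c .$$
By Lemma \ref{lm:dec}(a), $\|D_zf\|\le c+c\dist(v,\Nc)$. It remains to apply
Lemma \ref{lm:dec}(b). \qed
\end{proof}

The second is an effective statement about the set $(K^\infty)^*-\nabla f(K)$,
which is used in \cite[Section 5]{Hi20} to study linearly parametric problems.

\begin{corollary}
If $f$ is bounded from below on $K$, and $R$ is as in Theorem \ref{thm:eaves},
then
$$\Nc(K,f)^*\cap\Bo(0,1/R)\subset(K^\infty)^*-\conv\nabla f(K_R).$$
\end{corollary}

\begin{proof}
Both sets are closed and convex. The support function of the negative of the
left-hand side is $R^{-1}\dist(\cdot,\Nc)$. The support function of the negative
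of the right-hand side equals $\max_{K_R}D_vf$ at $v\in K^\infty$, and $+\infty$
elsewhere. Theorem \ref{thm:eaves} compares the two. \qed
\end{proof}

\section{Nonemptiness and Effective Boundedness of Solution Sets}\label{sec:sol}

By Example \ref{ex:double}, a solvable problem may have only doubly exponential
solutions. The following theorem says that the Minty condition excludes this.

\begin{theorem}\label{thm:minty}
Assume that $\Mc(K,f)\ne\emptyset$. There is $R=2^{\mathrm{poly}(n,d,\tau)}$
such that
$$\Mc(K,f)=\big(\Mc(K,f)\cap\Bo(0,R)\big)+\Nc(K,f).$$
In particular, $\OP(K,f)$ has a solution of norm at most $R$, and its optimal
value is moderate.
\end{theorem}

\begin{proof}
By Remark \ref{rmk:minty}, $f$ is bounded from below on $K$. If $y\in K$ and
$u\in\Nc$, then $\ip{\nabla f(x)}{x-y}=\ip{\nabla f(x)}{x-y-u}$ for all $x$. So
$y$ is a Minty solution if and only if $y+u$ is one. Now let $z\in\Mc(K,f)$. All
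restricted gap functions are non-positive at $z$. By Corollary \ref{cor:gap},
$z=y+u$ with $y\in K$ moderate and $u\in\Nc$, and then $y\in\Mc(K,f)$. \qed
\end{proof}

For quasiconvex polynomials, the Minty condition can fail only through
unboundedness from below, and this is visible within a moderate radius. The
proof starts with the normalization argument of \cite[Theorem 4.2]{Hi20}.

\begin{proposition}\label{prop:alt}
Assume that $f$ is quasiconvex on $K$. Exactly one of the following holds:
\begin{description}
\item[\rm(a)] $\Sol(K,f)=\Mc(K,f)$ is nonempty;
\item[\rm(b)] there is $v\in K^\infty\setminus\Nc(K,f)$ with $D_vf\le0$ on $K$,
and for each $T>0$ there is $x\in K$ with $\|x\|\le c(1+T)$ and $f(x)\le c-T$.
\end{description}
\end{proposition}

\begin{proof}
The two cases exclude each other. Let $z^k\in\Sol(K_k,f)$ for $k=1,2,\dots$, and
write $z^k=y^k+u^k$ as in Lemma \ref{lm:dec}(b). Then
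$f(y^k)=f(z^k)\to\inf_Kf$ and $\|y^k\|\le c(1+\lambda_k)$, where
$\lambda_k:=\|D_{y^k}f\|$. If $\{\lambda_k\}$ has a bounded subsequence, then
$\{y^k\}$ has a cluster point. This point is a solution, and (a) holds by Remark
\ref{rmk:minty}.

Otherwise, along a subsequence, $y^k/\lambda_k\to v\in K^\infty$ with
$\|D_vf\|=1$ and $\|v\|\le c$. For $x\in K$ and $k\ge\|x\|$, \eqref{qc} gives
$\ip{\nabla f(x)}{y^k-x}\le0$. Dividing by $\lambda_k$ and passing to the limit,
we get $D_vf\le0$ on $K$. By Remark \ref{rmk:tools}(a), there is $a\in[0,1]^n$
with $D_vf(a)\le-1/c_1$. The polynomial $q(t):=f(a)-f(a+tv)$ is non-negative and
nondecreasing for $t\ge0$. Markov's inequality gives $q(t)\ge t/(2d^2c_1)$, so
$x:=a+2d^2c_1Tv$ satisfies (b). \qed
\end{proof}

We obtain an effective form of \cite[Theorem 4.2]{Hi20} for polynomials over
polyhedra.

\begin{corollary}\label{cor:equiv}
Assume that $f$ is quasiconvex on $K$. For a suitable moderate $R$, the following
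are equivalent:
\begin{description}
\item[\rm(a)] for each $v\in K^\infty\setminus\{0\}$, there is $x\in K$ with
$\ip{\nabla f(x)}{v}>0$;
\item[\rm(b)] for each $v\in K^\infty$, there is $x\in K_R$ with
$\ip{\nabla f(x)}{v}\ge\|v\|/R$;
\item[\rm(c)] $\Sol(K,f)$ is nonempty and bounded;
\item[\rm(d)] $\emptyset\ne\Sol(K,f)\subset\Bo(0,R)$.
\end{description}
\end{corollary}

\begin{proof}
Condition (a) forces $\Nc=\{0\}$ and excludes the second case of Proposition
\ref{prop:alt}. So (d) follows from Theorem \ref{thm:minty}. If (c) holds, then
$f$ is bounded from below and $\Nc=\{0\}$, so (b) follows from Theorem
\ref{thm:eaves}. The implications (d)$\Rightarrow$(c) and (b)$\Rightarrow$(a)
are clear. \qed
\end{proof}

The next example shows that Theorem \ref{thm:minty} extends neither to curved
constraint sets nor to polynomial maps that are not gradients.

\begin{example}
Consider Khachiyan's problem (see \cite{SSW25}) of minimizing $x_n$ subject to
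$x_1\ge2$ and $x_{i}\ge x_{i-1}^2$ for $2\le i\le n$. It is convex, and its only
solution is $x_i=2^{2^{i-1}}$. Let $L(x,\lambda)$ be its Lagrangian. The
quadratic map $(\nabla_xL,-\nabla_\lambda L)$ is monotone on the polyhedron
$\R^n\times\R^n_+$. The Minty solutions of the associated variational inequality
are the Karush--Kuhn--Tucker pairs. They exist by Slater's condition, and all of
them have doubly exponential norm.
\end{example}

\section{Solvability in Polynomial Time}\label{sec:alg}

In this section, the input consists of $A$, $b$, the bounds $d$ and $\tau$, and
an oracle that returns $f(x)$ at rational points $x$. Gradients are obtained by
interpolation along coordinate lines. The model covers lists of monomials, as in
\cite{SSW25}, and also succinct descriptions such as determinants.
\textit{Polynomial time} means a number of bit operations and oracle calls that
is polynomial in $\ell$, $m$, and, where an accuracy $\varepsilon$ is prescribed,
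$\log(1/\varepsilon)$. The hypotheses on $f$ are promised and are not checked;
already convexity is NP-hard to recognize \cite{AOPT13}.

Once Theorem \ref{thm:minty} has supplied a radius, we use the ellipsoid method.
A vanishing gradient does not indicate a solution (Example \ref{ex:class}), so
we take gradients at several points near the center. Test points of this kind
were used by Heinz \cite{He05} for quasiconvex polynomials, and random ones by
Lee and Valiant \cite{LV16} for star-convex functions. Part (a) of the next
lemma is a quantitative form of the Schwartz--Zippel argument \cite{Sch80}.

\begin{lemma}\label{lm:test}
There is a moderate $\Lambda$, depending only on $n$ and $d$, with the following
property. For a real polynomial $\varphi$ of degree at most $d$ in $n$
variables, the inequality
\begin{equation}\label{norming}
\|\varphi-\varphi(0)\|\le\Lambda\max_{s\in S}\|\nabla\varphi(s)\|
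\end{equation}
holds in each of these cases:
\begin{description}
\item[\rm(a)] with probability at least $1-2^{-k}$, if $S$ consists of $k$
independent uniform points of $\{0,\frac1N,\dots,\frac{N-1}N\}^n$, where $N$ is
the power of two with $2nd\le N<4nd$;
\item[\rm(b)] if $S=\{\alpha/d:\ \alpha\in\Z_+^n,\ \sum_i\alpha_i\le d\}$;
\item[\rm(c)] if $\varphi$ is quasiconvex on $[-1,1]^n$ and
$S=\{(k/d)e^i:\ 0\le k\le d,\ 1\le i\le n\}$, where the $e^i$ are the unit
coordinate vectors.
\end{description}
\end{lemma}

\begin{proof}
Some partial derivative $p$ of $\varphi$ has $\|p\|\ge\|\varphi-\varphi(0)\|$.

(a) Put $\theta:=(d+1)(2N)^d$. By Lagrange interpolation, a univariate
polynomial $q$ of degree at most $d$ satisfies $|q(t)|<\|q\|/\theta$ at no more
than $d$ points of the one-dimensional grid. View $p$ as a polynomial in
$s_2,\dots,s_n$ with coefficients in $\R[s_1]$. One of these coefficients has
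norm $\|p\|$. Hence $\|p(s_1,\cdot)\|\ge\|p\|/\theta$, except with probability
at most $d/N$. Repeating this for each variable, we get
$|p(s)|\ge\theta^{-n}\|p\|$, except with probability at most $nd/N\le1/2$.

(b) Newton's formula expresses $p(\alpha/d)$ as a combination of the polynomials
$\prod_i\binom{\alpha_i}{\beta_i}$ with $\sum_i\beta_i\le d$. The coefficients
are forward differences, and are bounded by $2^d\max_S|p|$. Hence
$\|p\|\le c\max_S|p|$.

(c) Put $\mu:=\max_S\|\nabla\varphi\|$. Interpolation on the coordinate axes
gives $|\varphi(\pm e^i)-\varphi(0)|\le c\mu$. By quasiconvexity,
$\varphi\le\varphi(0)+c\mu$ on $O:=\conv\{\pm e^1,\dots,\pm e^n\}$. The convex
set $\{s\in O:\varphi(s)<\varphi(0)\}$ does not contain $0$. So it lies in a
closed half-space whose boundary passes through $0$. On the part of $O$ outside
this half-space, one has $0\le\varphi-\varphi(0)\le c\mu$. This part contains an
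open ball of radius $1/(2\sqrt n)$, and hence an axis-parallel cube of side
$1/(2n)$. Remark \ref{rmk:tools}(a) gives \eqref{norming}. \qed
\end{proof}

We use the shallow-cut ellipsoid method \cite[Section 3.3]{GLS88} in the
following form. Let $n\ge2$, and let $Z\subset\Bo(0,R)$ be a closed convex set
that contains a ball of radius $r$. The method generates ellipsoids
$$E=\{x:(x-a)^TQ^{-1}(x-a)\le1\}\supset Z .$$
At each step, one must either stop or supply a rational $g\ne0$ such that
\begin{equation}\label{cut}
\ip{g}{x}\le\ip{g}{a}+\frac{\omega(g)}{n+1}\quad\text{for all }x\in Z,
\qquad\text{where }\omega(g):=\sqrt{g^TQg}.
\end{equation}
The number of steps and the bit lengths of $a$ and $Q$ are polynomial in $n$ and
the bit lengths of $R$ and $r$. Each update takes polynomial time.

\begin{theorem}\label{thm:alg}
Assume that $\Mc(K,f)\ne\emptyset$, and let $\varepsilon\in(0,1)$. A rational
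point $x\in K$ with $f(x)\le\min_Kf+\varepsilon$ can be computed:
\begin{description}
\item[\rm(a)] in randomized polynomial time, with probability at least $1/2$;
\item[\rm(b)] deterministically, in time polynomial in $\ell$, $m$,
$\log(1/\varepsilon)$, and $\binom{n+d}{d}$;
\item[\rm(c)] in deterministic polynomial time, if $f$ is quasiconvex on $K$.
\end{description}
In case {\rm(a)} the output is always feasible, so the error probability can be
reduced by repetition.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:minty}, we can intersect $K$ with a moderate box and keep a
Minty solution $z$, and with it the optimal value. So we assume that
$[-1,1]^n\subset K\subset\Bo(0,R)$ with $R$ moderate. Adding a dummy variable if
necessary, we also assume that $n\ge2$. Let $G\ge1$ be a moderate integer bound
for $\|\nabla f\|$ on $K$. For a rational $r\in(0,1)$, to be fixed below, put
$$Z:=(1-r)z+\Bo(0,r)\subset K,\qquad\kappa:=2rRG .$$
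The set $Z$ is not known to the algorithm. Its points are within distance $2rR$
of $z$. Hence, for all $x\in Z$ and $y\in K$,
\begin{equation}\label{Z}
f(x)\le\min\nolimits_Kf+\kappa,\qquad\ip{\nabla f(y)}{x-y}\le\kappa .
\end{equation}

Let $E\supset Z$ be the current ellipsoid. Compute a rational factorization
$Q=L\Delta L^T$ with $\Delta$ diagonal, and round the square roots of the
diagonal entries down to powers of two. This gives a rational matrix $B$ with
$BB^T\preceq Q\preceq4BB^T$. Put
$$Y:=\frac{B}{2n(n+1)},\qquad\Pi:=a+Y[-1,1]^n,\qquad\varphi(s):=f(a+Ys).$$
For all $g\in\R^n$ and $y\in\Pi$, one has
\begin{equation}\label{Pi}
\ip{g}{y-a}\le\frac{\omega(g)}{2(n+1)},\qquad\|Y^Tg\|\le\omega(g).
\end{equation}
Moreover, $E\subset a+Y\Bo(0,4n(n+1))$. We proceed as follows.

First, suppose that some point of $\Pi$ violates a constraint
$\ip{A_i}{x}\ge b_i$ of $K$. This happens exactly when
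$\ip{A_i}{a}-\|Y^TA_i\|_1<b_i$. Then $g:=-A_i$ satisfies \eqref{cut}, by
\eqref{Pi} and the inclusion $Z\subset K$.

Otherwise $\Pi\subset K$. Take the set $S$ from the corresponding case of Lemma
\ref{lm:test}. If $\|\nabla\varphi(s)\|>2(n+1)\kappa$ for some $s\in S$, put
$y:=a+Ys$ and $g:=\nabla f(y)$. Since $\nabla\varphi(s)=Y^Tg$, we have $g\ne0$
and $\kappa<\omega(g)/(2(n+1))$. By \eqref{Z} and \eqref{Pi}, every $x\in Z$
satisfies
$$\ip{g}{x}\le\ip{g}{y}+\kappa\le\ip{g}{a}+\frac{\omega(g)}{n+1},$$
so \eqref{cut} holds. If there is no such $s$, we stop and return $a\in K$.

All cuts are valid, so the method stops after polynomially many steps. Suppose
that \eqref{norming} holds at the last step. Then
$\|\varphi-\varphi(0)\|\le2(n+1)\Lambda\kappa$. Any $x\in Z$ has the form $a+Ys$
with $\|s\|\le4n(n+1)$. By Remark \ref{rmk:tools}(a) and \eqref{Z},
$$f(a)=f(x)+\varphi(0)-\varphi(s)\le\min\nolimits_Kf+c\kappa
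\le\min\nolimits_Kf+c_1r,$$
where $c_1$ does not depend on $r$. We take for $r$ the largest power of two not
exceeding $\varepsilon/c_1$.

In cases (b) and (c), inequality \eqref{norming} always holds; in case (c),
$\varphi$ is quasiconvex on the cube because $\Pi\subset K$. In case (a), we use
$k$ fresh points at each step, where $2^k$ is at least twice the bound on the
number of steps. With probability at least $1/2$, \eqref{norming} then holds at
all steps. \qed
\end{proof}

For quasiconvex polynomials, the conditions of Corollary \ref{cor:equiv} can be
tested as well.

\begin{theorem}\label{thm:decide}
Assume that $f$ is quasiconvex on $K$. One can decide in deterministic
polynomial time whether $\Sol(K,f)$ is empty, nonempty and bounded, or
unbounded. It is empty if and only if $f$ is unbounded from below on $K$.
\end{theorem}

\begin{proof}
The last assertion follows from Proposition \ref{prop:alt}. On a nonempty
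rational polytope contained in $K$, the function $f$ attains its minimum and is
quasiconvex. So Theorem \ref{thm:alg}(c) applies to such polytopes.

By Theorem \ref{thm:minty}, there is a moderate $R_1$ such that $f\ge-R_1$ on $K$
whenever $\Sol(K,f)\ne\emptyset$. By Proposition \ref{prop:alt}, there is a
moderate integer $R_2$ such that the minimum of $f$ on $K\cap[-R_2,R_2]^n$ is at
most $-R_1-1$ whenever $\Sol(K,f)=\emptyset$. Minimizing on this polytope with
accuracy $1/2$ distinguishes the two cases.

Suppose that $\Sol(K,f)\ne\emptyset$. By Theorem \ref{thm:minty}, this set is
bounded if and only if $\Nc=\{0\}$. If $\Nc\ne\{0\}$, then $f=f(0)$ on a ray of
$K$ issuing from $0$. If $\Nc=\{0\}$, consider any $x\in K$ with
$f(x)\le f(0)+1$. For each $a\in[0,1]^n$, the values of $f$ on the segment
$[a,x]$ lie between $-R_1$ and $\max\{f(a),f(x)\}\le c$. Markov's inequality
gives $|\ip{\nabla f(a)}{x-a}|\le c$. Hence $\|D_xf\|\le c$ by Remark
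\ref{rmk:tools}(a). Lemma \ref{lm:dec}(b) then gives $\|x\|_\infty<R_3$ for a
moderate integer $R_3$.

We minimize $f$ with accuracy $1/2$ on each nonempty intersection of $K$ with one
of the $2n$ facets of $[-R_3,R_3]^n$. The set $\Sol(K,f)$ is unbounded if and
only if one of the values found is at most $f(0)+1/2$. \qed
\end{proof}

The last example shows that the test for boundedness does not extend to the
whole Minty class, unless $\mathrm{P}=\mathrm{NP}$.

\begin{example}
For integers $a_1,\dots,a_n$, let
$$f(x):=\Big(\sum_{i=1}^na_ix_i\Big)^4+\sum_{i=2}^n(x_i^2-x_1^2)^2 .$$
Since $\ip{\nabla f(x)}{x}=4f(x)\ge0$, the origin is a Minty solution on $\R^n$.
The solution set is unbounded exactly when $\sum_i\pm a_i=0$ for some choice of
signs. This is the NP-complete partition problem.
\end{example}

\end{document}
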